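\documentclass[11pt,letter]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Least Variance of Regular Element-Wise Quantized Correlators That Are Positive Semi-Definite for Three Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The polarity coincidence correlator (PCC) always gives a positive semi-definite (PSD) matrix for three real signals. We ask whether finer quantization can reduce its variance while keeping this guarantee. The samples are iid Gaussian, the quantizers are fixed and finite, and the estimates are element-wise and regular: their bias is $o(N^{-1/2})$ and their mean squared error is $O(1/N)$, locally uniformly in the correlation $r\in(-1,1)$. In this setting, the least asymptotic variance is found exactly for every choice of quantizers. With scalar quantizers of any resolution, it is never below that of PCC. With block quantizers, PCC has the least variance for a given number of fixed-rate bits when $|r|\leq 1/2$, but not when $r=0.7$. For three circular complex signals, no such correlator exists.
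\end{abstract}

\section{Introduction and Preliminaries}

\IEEEPARstart{P}{olarity} coincidence correlation recovers the correlation of two Gaussian signals from their signs through the arcsine law \cite{VanVleck}. Its simplicity costs a factor $\pi^2/4$ in variance for weakly correlated signals. The usual remedy is to keep more bits of each sample and to correct the quantization bias separately for each pair of sensors.

The accuracy of quantized correlators has been studied for pairwise maximum likelihood \cite{Johnson}, for large one-bit arrays \cite{Dirksen}, and for two terminals with a bit budget \cite{Hadar}. Pairwise bias correction, however, can destroy the PSD property \cite{Devlin,Ollerer,Raymaekers}. Haddadi, Nayebi and Aref \cite{Haddadi} proved that PCC keeps this property for three real or two complex signals, and for no more. These results on definiteness concern particular estimators. We know of no earlier bound on the accuracy of all correlators that share the three-signal guarantee.

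In this letter, we find the exact bound for Gaussian signals, fixed finite quantizers, and regular element-wise estimates. To first order, every such correlator turns out to be a weighted PCC, so amplitude bits are of no use to it. A count of the chambers of a hyperplane arrangement then gives a bound per bit. Counterexamples show that the bounds fail for two sensors, or if regularity is relaxed.

Let three sensors take $nN$ iid zero-mean jointly Gaussian snapshots, with unit variances and correlations $r_{ij}$. Sensor $i$ divides its samples into blocks $x_i(1),\dots,x_i(N)\in\mathbb R^n$ and stores $Q_i(x_i(t))$. The quantizer $Q_i$ is any Borel map with $L_i<\infty$ values. Both $n$ and the $Q_i$ stay fixed as $N\to\infty$. Ordinary scalar quantization is the case $n=1$.

An \emph{element-wise correlator} computes $\hat r_{ij}=\hat r_{ji}$ from the stored outputs of sensors $i$ and $j$. The rule may depend on the pair and on $N$, and no smoothness is assumed. The correlator is \emph{valid} if the $3\times3$ matrix $\hat{\boldsymbol R}$ with these elements and unit diagonal is PSD for every input. It is \emph{regular} if, for each pair,
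\begin{equation}
\label{eq:reg}
\begin{split}
E\{\hat r_{ij}-r_{ij}\}&=o(N^{-1/2}),\\
E\{|\hat r_{ij}-r_{ij}|^2\}&=O(N^{-1}),
\end{split}
\end{equation}
uniformly on compact subsets of $\{|r_{ij}|<1\}$. Its asymptotic variance at $r_{ij}=r$ is
\[
V_{ij}(r)=\liminf_{N\to\infty}N\,E\{(\hat r_{ij}-r)^2\}.
\]

A quantizer $Q$ \emph{resolves} the hyperplane $u^Tx=0$ if $\sgn(u^Tx)$ equals a function of $Q(x)$ almost everywhere. A finite quantizer resolves only finitely many hyperplanes. Define
\begin{align}
K_r(g)&=\arcsin^2(g)-\arcsin^2(rg),\\
v(r)&=(1-r^2)K_r(1).
\end{align}
Here $v(r)$ is the asymptotic variance of PCC. If the blocks $x,y$ have correlation $r$, and $\sigma_u=\sgn(u^Tx)\sgn(u^Ty)$ for a unit vector $u$, then $E\{\sigma_u\}=\frac2\pi\arcsin r$ and
\begin{equation}
\label{eq:cov}
\textrm{Cov}(\sigma_u,\sigma_{u'})=\frac4{\pi^2}K_r(u^Tu').
\end{equation}
Four-variate formulas of this kind are classical \cite{Cheng}; a short derivation is given in Appendix A.

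\section{Main Result}

\begin{theorem}
\label{th:exact}
Let $u_1,\dots,u_m$ be unit normals of the distinct hyperplanes through the origin that all three quantizers resolve. If $m=0$, no element-wise correlator is valid and regular. Otherwise, for each pair and each $|r|<1$, the minimum of $V_{ij}(r)$ over valid regular element-wise correlators is
\begin{equation}
\label{eq:exact}
(1-r^2)\min_{w_l\geq0,\ \sum w_l=1}\ \sum_{l,l'}w_lw_{l'}K_r(u_l^Tu_{l'}).
\end{equation}
In particular, for scalar quantizers $V_{ij}(r)\geq v(r)$, whatever the numbers of levels.
\end{theorem}

The scalar statement follows because $\{0\}$ is the only hyperplane through the origin of $\mathbb R$. A block quantizer with $L$ values, on the other hand, can resolve far more than $\log_2L$ hyperplanes. The next theorem limits the gain. Put $\kappa=(1-r^2)/K_r(1)$ and
\begin{equation}
\label{eq:gamma}
\gamma(r)=\min_{c\geq1}\Big(\kappa+\frac{1-\kappa}{c}\Big)\Big(1+\frac12\log_2c\Big).
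\end{equation}

\begin{theorem}
\label{th:bits}
Let $L=\min_iL_i$. For every block length and every $|r|<1$, a valid regular element-wise correlator satisfies
\begin{equation}
\label{eq:bits}
V_{ij}(r)\log_2L\geq\gamma(r)\,v(r).
\end{equation}
If $|r|\leq1/2$, then $\gamma(r)=1$ and PCC attains the bound. For each $|r|<1$, some such correlator with identical quantizers is within a factor $8$ of it.
\end{theorem}

For circular complex Gaussian signals we use the same definitions, with quantizers on $\mathbb C^n$ and Hermitian $\hat{\boldsymbol R}$.

\begin{corollary}
\label{co:complex}
For three circular complex Gaussian signals and any fixed finite quantizers, no element-wise correlator is valid and regular.
\end{corollary}

To prove Theorem \ref{th:exact}, we first derive the constraint that validity places on the linear part of the error. Then we show that its only solutions are those of weighted PCC.

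\subsection{Valid Range of the First-Order Error}

Let $q=(Q_1,Q_2,Q_3)$, and let $A$ be the finite set of values that $q$ takes with positive probability. Each $\hat r_{ij}$ is a function of the pairs
\[
(a_t,b_t)=\big(q(x_i(t)),q(x_j(t))\big),\qquad t=1,\dots,N.
\]
Write $P_\theta$ for the law of one pair when $r=\cos\theta$, and also for expectation under this law. For $0<\theta<\pi$, each $P_\theta(a,b)$ is positive and smooth in $\theta$.

A valid $\hat{\boldsymbol R}$ is the Gram matrix of three unit vectors. Hence the angles $\hat\theta_{ij}=\arccos\hat r_{ij}$ satisfy
\begin{equation}
\label{eq:tri}
\hat\theta_{ik}\leq\hat\theta_{ij}+\hat\theta_{jk}
\end{equation}
for every ordering $i,j,k$ of the sensors. Put $Z_N=\sqrt N(\hat\theta_{ij}-\theta)$. By Taylor's formula,
\begin{equation}
\label{eq:taylor}
\Big|Z_N+\frac{\sqrt N(\hat r_{ij}-r)}{\sin\theta}\Big|\leq C_r\sqrt N(\hat r_{ij}-r)^2,
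\end{equation}
with $C_r$ locally bounded in $r$. So (\ref{eq:reg}) gives $E\{Z_N\}\to0$ and $E\{Z_N^2\}=O(1)$, locally uniformly in $\theta$.

We use H\'ajek's projection \cite{Hajek},
\begin{equation}
\label{eq:proj}
h_N(a,b)=\frac1{\sqrt N}\sum_tE\{Z_N-EZ_N\mid a_t=a,\,b_t=b\}.
\end{equation}
If $P_\theta g=0$ and $S_N(g)=N^{-1/2}\sum_tg(a_t,b_t)$, then $E\{Z_NS_N(g)\}=P_\theta(h_Ng)$. Taking $g=h_N$ gives $P_\theta h_N^2\leq E\{Z_N^2\}$, so $h_N$ is bounded in $N$.

Fix the pair and the correlation at which (\ref{eq:exact}) is to be proved, and a subsequence attaining $V_{ij}(r)$. All limits in $N$ are taken along one free ultrafilter containing that subsequence. Then $h^{ij}_\theta=\lim h_N$ exists for all pairs and angles at once. It satisfies $P_\theta h^{ij}_\theta=0$ and $h^{ij}_\theta(a,b)=h^{ji}_\theta(b,a)$.

The left side of (\ref{eq:taylor}) is bounded in $L^2$ and tends to zero in $L^1$, hence in $L^{4/3}$. Also, $S_N(h^{ij}_\theta)$ is bounded in $L^4$. We may therefore replace $Z_N$ by $-\sqrt N(\hat r_{ij}-r)/\sin\theta$ in
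\[
P_\theta\big[(h^{ij}_\theta)^2\big]=\lim E\{Z_NS_N(h^{ij}_\theta)\}.
\]
For the fixed pair and correlation, Cauchy--Schwarz yields
\begin{equation}
\label{eq:var}
V_{ij}(r)\geq(1-r^2)\,P_\theta\big[(h^{ij}_\theta)^2\big].
\end{equation}

Now draw the pairs from the law $(1+\tau g/\sqrt N)P_\theta$, where $P_\theta g=0$ and $0<\tau\leq1$. The likelihood ratio differs from $1+\tau S_N(g)$ by a term of mean square at most $e^{e_0}-1-e_0$, where $e_0=\tau^2P_\theta g^2$. The new expectation is thus
\begin{equation}
\label{eq:pert}
E'\{Z_N\}=E\{Z_N\}+\tau P_\theta(h_Ng)+O(\tau^2),
\end{equation}
uniformly in $N$ and in bounded $g$. We apply this twice.

First, choose $g$ so that the new law is $P_{\theta+\tau/\sqrt N}$. Then $g\to\dot P_\theta/P_\theta$, where the dot is the derivative in $\theta$. By regularity, $E'\{Z_N\}\to\tau$. Letting $N\to\infty$ and then $\tau\to0$ gives
\begin{equation}
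\label{eq:norm}
\sum_{a,b}\dot P_\theta(a,b)\,h^{ij}_\theta(a,b)=1.
\end{equation}

Second, let $\xi,\eta$ be independent standard Gaussian blocks and put $X_\phi=\xi\cos\phi+\eta\sin\phi$. For $\alpha,\beta>0$ with $\alpha+\beta<\pi$, let $\Pi_{\alpha,\beta}$ be the law of $(q(X_0),q(X_\alpha),q(X_{\alpha+\beta}))$. The same rotation is combined with a triangle inequality in \cite{Kindler} to bound Gaussian noise sensitivity. Fix any $(a,b,c)\in A^3$, and feed sensors $i,j,k$ with iid triples from
\[
(1-\tau/\sqrt N)\,\Pi_{\alpha,\beta}+(\tau/\sqrt N)\,\delta_{(a,b,c)}.
\]
The pair $ij$ is then covered by (\ref{eq:pert}) with $g=1_{(a,b)}/P_\alpha(a,b)-1$, for which $P_\alpha(h_Ng)=h_N(a,b)$. The other two pairs are similar. Multiply (\ref{eq:tri}) by $\sqrt N$, take expectations, and let $N\to\infty$ and then $\tau\to0$. We obtain
\begin{equation}
\label{eq:htri}
h^{ik}_{\alpha+\beta}(a,c)\leq h^{ij}_\alpha(a,b)+h^{jk}_\beta(b,c).
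\end{equation}
Both sides have mean zero under $\Pi_{\alpha,\beta}$. Consequently, \emph{equality holds whenever} $\Pi_{\alpha,\beta}(a,b,c)>0$.

\subsection{Reduction to a Single Metric}

The probability that $q(X_0)\neq q(X_\alpha)$ tends to zero with $\alpha$. To see this, approximate the indicators of the cells in Gaussian $L^1$ by bounded continuous functions. On a compact interval $I\subset(0,\pi)$, all $P_\theta(a,b)$ are bounded away from zero. Hence, for all sufficiently small $\alpha$, all $\theta\in I$ and all $a,b$, both $\Pi_{\alpha,\theta}(a,a,b)$ and $\Pi_{\theta,\alpha}(a,b,b)$ are positive. Equality in (\ref{eq:htri}) gives
\begin{equation}
\label{eq:two}
\begin{split}
h^{ik}_{\theta+\alpha}(a,b)&=h^{ij}_\alpha(a,a)+h^{jk}_\theta(a,b)\\
&=h^{ij}_\theta(a,b)+h^{jk}_\alpha(b,b).
\end{split}
\end{equation}
When $\theta,\theta+\alpha\in I$, applying each line twice yields
\[
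h^{ik}_{\theta+2\alpha}(a,b)-h^{ik}_\theta(a,b)=2h^{ij}_\alpha(a,a)=2h^{jk}_\alpha(b,b).
\]
The common value can depend on neither $a$ nor $b$. Since $I$ is arbitrary, a change of angle only adds a constant to $h^{ik}_\theta$. By (\ref{eq:two}), so does a change of either sensor index. All these functions are also constant on the diagonal, since this holds for small angles.

There is therefore one symmetric function $d$, with $d(a,a)=0$, such that $h^{ij}_\theta=d-P_\theta d$ for all pairs and angles. By (\ref{eq:norm}), $P_\theta d$ has derivative $1$, and it tends to zero with $\theta$. Thus
\begin{equation}
\label{eq:d}
P_\theta d=\theta,\qquad h^{ij}_\theta=d-\theta.
\end{equation}
Now (\ref{eq:htri}) says that $d$ is a pseudometric. Put $D(x,y)=d(q(x),q(y))$. Since $X_\alpha=(X_0+X_{2\alpha})/(2\cos\alpha)$, the equality case gives, for each $\lambda>1/2$ and almost all $(x,z)$,
\begin{equation}
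\label{eq:add}
D(x,z)=D(x,y)+D(y,z),\quad y=\lambda(x+z).
\end{equation}

\subsection{Weighted PCC Estimate}

Continuous planar metrics that are additive along lines are known to be integrals over separating lines \cite{Ambartzumian,Alexander}. We need a counterpart for finite-valued measurable metrics in any dimension. A \emph{chamber} of a finite set of hyperplanes is a connected component of the complement of their union.

\begin{lemma}
\label{le:cut}
There are weights $w_l\geq0$ with sum $1$ such that, for almost all $(x,y)$,
\begin{equation}
\label{eq:cut}
D(x,y)=\frac\pi2\sum_{l=1}^mw_l\big(1-\sgn(u_l^Tx)\sgn(u_l^Ty)\big).
\end{equation}
In particular, $m\geq1$.
\end{lemma}

\begin{IEEEproof}
Up to a null set, the relation $D=0$ divides $\mathbb R^n$ into finitely many classes of positive measure. Let $G$ be a class and $U$ its set of Lebesgue density points. Take $x,z\in U$, and let $G'$ be the part of $G$ in an open ball containing both. The convolution $1_{G'}*1_{G'}$ is continuous and is positive at $x+z$. By (\ref{eq:add}), it vanishes at almost every $y$ with $\lambda y\notin G$. So $G$ contains almost all of a neighborhood of $\lambda(x+z)$, and
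\begin{equation}
\label{eq:cone}
\lambda(U+U)\subset\textrm{int}\,U,\qquad\lambda>1/2.
\end{equation}
In particular, $2\lambda G\subset G$ up to a null set. The dilated classes also partition the space, so these inclusions are equalities up to null sets. Hence $U$ is invariant under all positive dilations. By (\ref{eq:cone}), it is an open convex cone.

Separate each pair of these disjoint cones by a hyperplane through the origin. Each resulting chamber meets only one cone, so it lies in one class up to a null set. We may thus regard $D$ as a function of pairs of chambers. By local constancy and dilation invariance, $D(x,z)=D(x,y)+D(y,z)$ whenever $x,y,z$ lie in chambers and $y$ is a positive combination of $x$ and $z$.

Let $H$ be one of the hyperplanes, with normal $u$. For a point $p\in H$ lying on no other hyperplane, let $p_\pm$ be the chambers containing $p\pm\epsilon u$ for small $\epsilon>0$. Define the jump $J(p)=D(p_+,p_-)$. Given a second such point $p'$, take $x=p+\epsilon^3u$, $z=p'-\epsilon u$ and $y=x+\epsilon z$. These lie in $p_+$, $p'_-$ and $p_-$, respectively, so
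\[
D(p_+,p'_-)=J(p)+D(p_-,p'_-).
\]
Exchanging the two points and reversing $u$ shows that the same distance equals $J(p')+D(p_+,p'_+)$. Therefore
\[
J(p)-J(p')=D(p_+,p'_+)-D(p_-,p'_-).
\]
The left side is antisymmetric in $p,p'$ and the right side is symmetric, so both vanish. The jump is a constant $J_H\geq0$.

Almost every segment crosses the hyperplanes one at a time. By additivity, $D(x,y)$ is the sum of $J_H$ over the hyperplanes separating $x$ and $y$. Each of them separates $X_0$ and $X_\theta$ with probability $\theta/\pi$, so (\ref{eq:d}) gives $\sum J_H=\pi$.

Finally, by independence over $t$, the function (\ref{eq:proj}) depends on $a$ only through its $Q_i$ component. The same holds for $d$, and so $d(a,a')=d(a',a')=0$ when $a,a'$ share that component. Each cell of $Q_i$ therefore lies, up to a null set, on one side of every $H$ with $J_H>0$. All three quantizers resolve these hyperplanes, and (\ref{eq:cut}) follows with weights $J_H/\pi$.
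\end{IEEEproof}

Substituting (\ref{eq:d}) and (\ref{eq:cut}) in (\ref{eq:var}), and using (\ref{eq:cov}), proves that (\ref{eq:exact}) is a lower bound. To attain it, let $s_{il}(t)$ be the sign of $u_l^Tx_i(t)$ as read from $Q_i$, and take
\begin{equation}
\label{eq:wpcc}
\hat r_{ij}=\sin\Big(\frac{\pi}{2N}\sum_{t=1}^N\sum_{l=1}^mw_l\,s_{il}(t)s_{jl}(t)\Big).
\end{equation}
The PCC matrix of any three sign sequences of equal length is PSD \cite[Sec.~II]{Haddadi}. Repeating signs extends this to rational weights, and continuity extends it to all weights. Thus (\ref{eq:wpcc}) is valid. Being the sine of a bounded iid average, it has bias $O(1/N)$ and is regular. By (\ref{eq:cov}), its asymptotic variance is $(1-r^2)$ times the quadratic form in (\ref{eq:exact}). This proves Theorem \ref{th:exact}.

\subsection{Variance per Bit}

The $m$ resolved hyperplanes have at most $L$ chambers, because every quantizer determines the chamber. We bound both this count and (\ref{eq:exact}) by the way the normals crowd into subspaces.

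For a finite set $\mathcal A$ of distinct affine hyperplanes, let $C(\mathcal A)$ be its number of chambers. Let $\mathcal A_W$ consist of the hyperplanes whose normals lie in the subspace $W$. Start with $W_0=\{0\}$. As long as $\mathcal A_{W_{s-1}}\neq\mathcal A$, choose $W_s\supsetneq W_{s-1}$ to maximize
\begin{equation}
\label{eq:chain}
c_s=\frac{|\mathcal A_{W_s}\setminus\mathcal A_{W_{s-1}}|}{n_s},\quad n_s=\dim (W_s/W_{s-1}).
\end{equation}
By maximality, each $W_s$ is spanned by normals and $c_1\geq c_2\geq\dots\geq1$. This is the principal partition of matroid theory; see \cite{Fujishige}. The following bound is proved in Appendix B.

\begin{lemma}
\label{le:count}
$C(\mathcal A)\geq\prod_s(4c_s)^{n_s/2}$.
\end{lemma}

Classical lower bounds such as \cite{Shannon} depend only on the dimension and the number of hyperplanes. Here the dependence on the $c_s$ is essential. Equality holds for products of planar arrangements, each consisting of two or more lines through the origin.

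Write $\arcsin^2g=\sum_{k\geq1}\beta_kg^{2k}$, where $\beta_1=1$ and all $\beta_k>0$. Then
\begin{equation}
\label{eq:series}
K_r(g)=\sum_{k\geq1}\beta_k(1-r^{2k})g^{2k}\geq\kappa K_r(1)g^2.
\end{equation}
The series also shows that $\kappa$ decreases with $|r|$, starting from $4/\pi^2$. Put $M=\sum_lw_lu_lu_l^T$. Applying (\ref{eq:series}) to the off-diagonal terms shows that the quadratic form in (\ref{eq:exact}) is at least $K_r(1)T$, where
\[
T=\kappa\tr M^2+(1-\kappa)\sum_lw_l^2.
\]

Form the chain (\ref{eq:chain}) for the resolved hyperplanes. The numbers $\psi_s=(\kappa+(1-\kappa)/c_s)^{-1}$ are nonincreasing. Let $B$ be the symmetric matrix that acts as $\psi_s$ on $W_s\cap W_{s-1}^\perp$ and as zero orthogonally to all the normals. For $u_l\in W_s\setminus W_{s-1}$, put $b_l=\psi_s/c_s$. Then $u_l^TBu_l\geq\psi_s$, and hence $\kappa u_l^TBu_l+(1-\kappa)b_l\geq1$. Averaging with weights $w_l$ and applying Cauchy--Schwarz gives
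\begin{align*}
1&\leq\Big(\kappa\tr(MB)+(1-\kappa)\sum_lw_lb_l\Big)^2\\
&\leq T\Big(\kappa\tr B^2+(1-\kappa)\sum_lb_l^2\Big)=T\sum_sn_s\psi_s.
\end{align*}
By Lemma \ref{le:count} and (\ref{eq:gamma}),
\[
\log_2L\geq\sum_sn_s\Big(1+\frac12\log_2c_s\Big)\geq\gamma\sum_sn_s\psi_s\geq\frac\gamma T,
\]
which proves (\ref{eq:bits}).

For $|r|\leq1/2$ we have $\kappa\geq27/(8\pi^2)>0.34$. The product in (\ref{eq:gamma}) is nondecreasing in $\kappa$ and equals $1$ at $c=1$. To obtain $\gamma=1$, it suffices to show that
\[
F(c)=1+\frac12\log_2c-\frac{c}{0.66+0.34c}\geq0,\qquad c\geq1.
\]
We have $F(1)=0$ and $F(\infty)=\infty$. The stationary points solve the quadratic $(0.66+0.34c)^2=1.32\,c\ln2$. They are $1.471\ldots$ and $2.561\ldots$, where $F$ exceeds $0.010$ and $0.005$, respectively. So $F\geq0$.

For the last assertion, take $n=3$ and $m=\lceil1/\kappa\rceil$ independent uniformly random normals. Use equal weights, and quantize to the chambers, so that $L\leq m^2-m+2\leq m^2$. The inequality $1-r^{2k}\leq k(1-r^2)$ in (\ref{eq:series}) gives
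\[
K_r(g)\leq(1-r^2)\,\frac{g\arcsin g}{\sqrt{1-g^2}}.
\]
The inner product of two of the normals is uniform on $[-1,1]$, and the last fraction has mean $1$ under this law. Some choice of normals therefore has $V_{ij}\leq(1/m+\kappa)v\leq2\kappa v$, and so $V_{ij}\log_2L\leq4\kappa v\log_2m$.

On the other hand, the first factor in (\ref{eq:gamma}) is at least $\max(\kappa,1/c)$, and $(1+\frac12\log_2c)/c$ decreases for $c\geq1$. Hence
\[
\gamma\geq\frac\kappa2\log_2\frac4\kappa\geq\frac\kappa2\log_2m.
\]
This gives the factor $8$ and completes the proof of Theorem \ref{th:bits}.

\subsection{Complex Signals}

Suppose a valid regular complex correlator exists. Complex blocks $x_1,x_2,x_3$ with real correlations are, up to scale, real blocks of length $2n$. Fix $|\omega|=1$, and feed the sensors with $x_1,x_2,\omega x_3$. With $\Omega=\textrm{diag}(1,1,\omega)$, the matrix $\Re[\Omega^H\hat{\boldsymbol R}\,\Omega]$ is a valid regular real correlator. Its third quantizer is $x\mapsto Q_3(\omega x)$.

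By Theorem \ref{th:exact}, there is a real hyperplane $H$ resolved by $Q_1$ such that $H'=\omega H$ is resolved by $Q_3$. Only finitely many pairs $(H,H')$ are available, and each accounts for at most two values of $\omega$. Since $\omega$ was arbitrary, this is a contradiction, and Corollary \ref{co:complex} follows.

\section{Counterexamples}

The examples of this section show that the restrictions in the theorems are needed.

For \emph{two sensors}, validity only requires $|\hat r|\leq1$. Take a common quantizer whose partition is symmetric about the origin and whose centroid map $\tilde x=E\{x\mid Q(x)\}$ is nonzero. Put $\Sigma=E\{\tilde x\tilde x^T\}=E\{\tilde xx^T\}$. By the Hermite expansion, $\mu(r)=E\{\tilde x^T\tilde y\}$ is an odd power series with nonnegative coefficients, and $\mu'(0)=\tr\Sigma^2$. Clip the sample mean of $\tilde x^T\tilde y$ to the range of $\mu$, and apply $\mu^{-1}$. This standard correction gives a regular estimate $\tilde r$ with
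\[
V(0)=\frac1{\tr\Sigma^2}\leq\frac1{n(1-\Delta)^2},
\]
where $\Delta$ is the mean squared distortion per sample. The four-level scalar quantizer of \cite{Max} has $\Delta\approx0.1175$. It gives $V(0)\approx1.28$, against the three-sensor bound $\pi^2/4\approx2.47$. At one bit per sample, long blocks reach $\Delta\to1/4$ by the Gaussian rate-distortion theorem \cite{Cover}; making the codebook symmetric costs one bit per block. Then $V(0)\log_2L\leq16/9+o(1)$. Both theorems therefore fail without the third sensor.

For \emph{strong correlation}, PCC is not the best use of the bits. Take $n=2$ and three lines through the origin at angles of $60^\circ$, so that $L=6$. With equal weights, (\ref{eq:wpcc}) has
\[
\frac{V_{ij}(r)\log_2L}{v(r)}=\frac{\log_26}{3}\Big(1+\frac{2K_r(1/2)}{K_r(1)}\Big).
\]
This is $0.9967\ldots$ at $r=0.7$ and about $0.94$ at $r=0.9$. The largest interval around zero on which PCC is optimal per bit thus ends between $0.5$ and $0.7$. We have not determined its endpoint.

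The \emph{bias condition} cannot be weakened to $O(N^{-1/2})$. Use the four-level quantizer above at all three sensors, and put $\epsilon=\lambda/\sqrt N$. Let $e_{ij}$ be $\tilde r_{ij}-\hat r^{\rm PCC}_{ij}$ clipped to $[-\epsilon,\epsilon]$, with $e_{ii}=0$. The element-wise estimate
\[
\hat{\boldsymbol R}=\frac{\hat{\boldsymbol R}^{\rm PCC}+[e_{ij}]+2\epsilon\boldsymbol I}{1+2\epsilon}
\]
is valid, because $[e_{ij}]+2\epsilon\boldsymbol I$ is diagonally dominant. Its mean squared error is $O(1/N)$, and $V_{ij}(0)$ approaches the two-sensor value as $\lambda\to\infty$.

Nor is it enough to require regularity near the true correlation. Clipping each $\tilde r_{ij}$ to $[-1/2,1/2]$ gives a valid matrix, and leaves the asymptotic error unchanged for $|r|<1/2$.

\section{Applications of the Results}

The bounds apply when the integration time is long enough for quantization bias to matter and each pair of sensors is processed separately. They do not restrict estimators that use the three streams jointly, such as a projection of the pairwise estimate onto the PSD cone.

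\subsection{Multi-Bit and Mixed-Resolution Arrays}

With scalar converters, a valid regular element-wise correlator loses at least $\pi^2/4$, or $3.9$ dB, in variance at $r=0$ relative to unquantized processing. The loss is the same at every finite resolution. If even one converter does not preserve the sign, as with a mid-tread characteristic, no such correlator exists. The same is true of any finite quantization of three complex baseband signals. Larger arrays inherit these limits through their $3\times3$ principal submatrices.

\subsection{Recording Under a Bit Budget}

In long-baseline radio astronomy, stations record separately and correlations are usually weak. For two stations, block quantization can lower the variance at a given number of bits to about $0.72$ times that of PCC. For three stations, Theorem \ref{th:bits} shows that a valid regular element-wise correlator keeps none of this gain. Moreover, the station with the fewest bits limits even the pair to which it does not belong. Variable-length codes, and quantizers that change with $N$, are not covered by these results.

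\appendices
\section{Covariance of Sign Products}

Let $g=u^Tu'$, with $|g|<1$. The vector $(u^Tx,u'^Tx,u^Ty,u'^Ty)$ has covariance
\[
\begin{bmatrix}1&r\\r&1\end{bmatrix}\otimes\begin{bmatrix}1&g\\g&1\end{bmatrix}.
\]
By Price's theorem \cite{Price}, the derivative of the expected product of the four signs with respect to one correlation $\rho$ is $4\arcsin(\rho')/(\pi^2\sqrt{1-\rho^2})$. Here $\rho'$ is the correlation of the other two variables conditional on that pair. Inverting the Kronecker product gives $\rho'=g$ for the two pairs with $\rho=g$, and $\rho'=-rg$ for the two pairs with $\rho=rg$. Hence
\[
\frac{d}{dg}E\{\sigma_u\sigma_{u'}\}=\frac8{\pi^2}\Big(\frac{\arcsin g}{\sqrt{1-g^2}}-\frac{r\arcsin(rg)}{\sqrt{1-r^2g^2}}\Big).
\]
The two products are independent at $g=0$. Integration gives (\ref{eq:cov}), and continuity covers $|g|=1$.

\section{Counting Chambers}

Call a set of $c\nu$ distinct affine hyperplanes in $\mathbb R^\nu$ \emph{balanced with density} $c$ if $|\mathcal A_W|\leq c\dim W$ for every subspace $W$. Its normals then span $\mathbb R^\nu$.

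We first reduce Lemma \ref{le:count} to this case. Work inside $W_s$. Each chamber of $\mathcal A_{W_{s-1}}$ is a union of fibers $x+(W_s\cap W_{s-1}^\perp)$, with $x$ ranging over an open subset of $W_{s-1}$. Two distinct hyperplanes of $\mathcal A_{W_s}\setminus\mathcal A_{W_{s-1}}$ have the same trace on the fiber only for $x$ in a proper affine subspace. On a generic fiber, the traces are therefore distinct. By the maximality in (\ref{eq:chain}), they are balanced with density $c_s$ in dimension $n_s$. Let $\mathcal B_s$ be such a set of traces with the fewest chambers. Then
\begin{equation}
\label{eq:fiber}
C(\mathcal A_{W_s})\geq C(\mathcal A_{W_{s-1}})\,C(\mathcal B_s).
\end{equation}
It remains to prove that a balanced $\mathcal A$ satisfies
\begin{equation}
\label{eq:bal}
C(\mathcal A)\geq(4c)^{\nu/2}.
\end{equation}

We use induction on the number of hyperplanes. If $c=1$, the normals are independent and there are $2^\nu$ chambers. Let $c>1$. No chamber contains a line, so each has at least $\nu$ facets. Hence some $H\in\mathcal A$ carries a facet of at least $C(\mathcal A)/c$ chambers. Deleting $H$ merges these chambers in pairs. Thus $\mathcal A'=\mathcal A\setminus\{H\}$ satisfies
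\begin{equation}
\label{eq:del}
C(\mathcal A')\leq\Big(1-\frac1{2c}\Big)C(\mathcal A).
\end{equation}
The normals of $\mathcal A'$ still span, since $c\nu-1>c(\nu-1)$. From now on, let $W_s,n_s,c_s,\mathcal B_s$ refer to a chain (\ref{eq:chain}) for $\mathcal A'$. We have $c_s\leq c_1\leq c$, so the numbers $\delta_s=(c-c_s)n_s$ are nonnegative and sum to $1$. By (\ref{eq:fiber}) and (\ref{eq:del}), the bound (\ref{eq:bal}) follows if every $s$ satisfies
\begin{equation}
\label{eq:block}
C(\mathcal B_s)\geq(4c)^{n_s/2}\Big(1-\frac1{2c}\Big)^{\delta_s}.
\end{equation}

Suppose $\delta_s\leq n_s/2$. Bernoulli's inequality gives
\[
\frac{c_s}c=1-\frac{\delta_s}{cn_s}\geq\Big(1-\frac1{2c}\Big)^{2\delta_s/n_s},
\]
and (\ref{eq:block}) follows from the induction hypothesis.

Otherwise $n_s=1$ and $\delta_s>1/2$. Then $c_s$ is an integer, $C(\mathcal B_s)=c_s+1$, and $c_s\leq c\leq c_s+1$. By Bernoulli's inequality again, the right side of (\ref{eq:block}) is at most
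\[
\frac{c+c_s}{\sqrt c}\leq\frac{2c_s+1}{\sqrt{c_s+1}},
\]
which is at most $c_s+1$ when $c_s\geq2$.

The only case left is an index $s$ with $n_s=c_s=1$ and $\delta_s=c-1\in(1/2,1]$. Here we prove (\ref{eq:bal}) directly. The index $s$ is the last one, since any later $s'$ would also have $c_{s'}=1$ and $\delta_{s'}>1/2$. So $W=W_{s-1}$ has dimension $\nu-1$ and contains all the normals of $\mathcal A'$ but one. It does not contain the normal of $H$, because $c\nu-1>c(\nu-1)$. The two hyperplanes outside $\mathcal A_W$ cut a generic line parallel to $W^\perp$ into three pieces. Therefore $C(\mathcal A)\geq3C(\mathcal A'_W)$.

Now use (\ref{eq:fiber}), the induction hypothesis, and $\sum_{s'<s}\delta_{s'}=2-c$:
\begin{align*}
C(\mathcal A)^2&\geq9(4c)^{\nu-1}\prod_{s'<s}\Big(1-\frac{\delta_{s'}}{cn_{s'}}\Big)^{n_{s'}}\\
&\geq9(4c)^{\nu-1}\Big(1-\frac{2-c}c\Big)\geq(4c)^\nu.
\end{align*}
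The last step is equivalent to $(2c-3)(c-3)\leq0$, which holds for $3/2<c\leq2$. This proves (\ref{eq:bal}) and Lemma \ref{le:count}.

\begin{thebibliography}{99}

\bibitem{VanVleck}
J.~H. Van Vleck and D.~Middleton, ``The spectrum of clipped noise,'' \emph{Proc. IEEE}, vol.~54, pp.~2--19, 1966.

\bibitem{Johnson}
M.~D. Johnson, H.~H. Chou, and C.~R. Gwinn, ``Optimal correlation estimators for quantized signals,'' arXiv:1210.7271.

\bibitem{Dirksen}
S.~Dirksen, J.~Maly, and H.~Rauhut, ``Covariance estimation under one-bit quantization,'' arXiv:2104.01280.

\bibitem{Hadar}
U.~Hadar and O.~Shayevitz, ``Distributed estimation of Gaussian correlations,'' arXiv:1805.12472.

\bibitem{Devlin}
S.~J. Devlin, R.~Gnanadesikan, and J.~R. Kettenring, ``Robust estimation and outlier detection with correlation coefficients,'' \emph{Biometrika}, vol.~62, pp.~531--545, 1975.

\bibitem{Ollerer}
V.~\"Ollerer and C.~Croux, ``Robust high-dimensional precision matrix estimation,'' arXiv:1501.01219.

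\bibitem{Raymaekers}
J.~Raymaekers and P.~J. Rousseeuw, ``Fast robust correlation for high-dimensional data,'' arXiv:1712.05151.

\bibitem{Haddadi}
F.~Haddadi, M.~M. Nayebi, and M.~R. Aref, ``On the positive definiteness of polarity coincidence correlation coefficient matrix,'' arXiv:0901.4648.

\bibitem{Cheng}
M.~C. Cheng, ``The orthant probabilities of four Gaussian variates,'' \emph{Ann. Math. Statist.}, vol.~40, pp.~152--161, 1969.

\bibitem{Hajek}
J.~H\'ajek, ``Asymptotic normality of simple linear rank statistics under alternatives,'' \emph{Ann. Math. Statist.}, vol.~39, pp.~325--346, 1968.

\bibitem{Kindler}
G.~Kindler and R.~O'Donnell, ``Gaussian noise sensitivity and Fourier tails,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2012.

\bibitem{Ambartzumian}
R.~V. Ambartzumian, ``A note on pseudo-metrics on the plane,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~37, pp.~145--155, 1976.

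\bibitem{Alexander}
R.~Alexander, ``Planes for which the lines are the shortest paths between points,'' \emph{Illinois J. Math.}, vol.~22, pp.~177--190, 1978.

\bibitem{Fujishige}
S.~Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Math. Oper. Res.}, vol.~5, pp.~186--196, 1980.

\bibitem{Shannon}
R.~W. Shannon, ``A lower bound on the number of cells in arrangements of hyperplanes,'' \emph{J. Combin. Theory Ser. A}, vol.~20, pp.~327--335, 1976.

\bibitem{Max}
J.~Max, ``Quantizing for minimum distortion,'' \emph{IRE Trans. Inf. Theory}, vol.~6, pp.~7--12, 1960.

\bibitem{Cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006, ch.~10.

\bibitem{Price}
R.~Price, ``A useful theorem for nonlinear devices having Gaussian inputs,'' \emph{IRE Trans. Inf. Theory}, vol.~4, pp.~69--72, 1958.

\end{thebibliography}

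\end{document}
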